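# Learning Arbitrary Functionals of a Convex Model from Incomplete Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantity that is easy to estimate from complete examples can become exponentially hard to estimate when attributes are hidden. One familiar cause is that two distributions with different values of the quantity produce nearly the same incomplete data. We show that over a convex model, up to polynomial factors, this is the only cause.

Fix a finite domain, a convex set of distributions, a known blocking process, and any target with values in a metric space. Suppose that $k$ complete examples estimate the target to accuracy $\epsilon$, and that $h$ incomplete examples distinguish any two distributions whose targets are more than $2\epsilon$ apart. Then $O(\kappa^2k^2h)$ incomplete examples achieve accuracy $4\epsilon$, where $\kappa$ is at most the number of bits in an example. All three exponents are optimal, and the result extends to learners that choose how each example is observed. Comparable two-point characterizations were known for linear targets and under related convexity conditions on the target.

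We also treat two kinds of unknown blocking: value-independent blocking, for targets attached to the observed pattern, and arbitrary blocking under a budget, for real-valued targets. All results concern sample size, not running time.

## 1 Introduction

Most data analyses are designed for complete records, and most data sets do not contain only complete records. A hospital may know how to estimate a disease's prevalence, test two symptoms for independence, or measure the diversity of its patients from a few thousand full examinations. What it has is a file in which each patient received a different set of tests. Which of these analyses survive, and how much larger must the file be?

Schuurmans and Greiner [SG94] posed this comparison for classification. They modelled missing attributes by a random *blocker*, and asked whether everything that can be feasibly learned from complete examples can also be feasibly learned from independently blocked ones. We study the comparison for arbitrary estimation and testing problems.

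At this level of generality there are two evident obstacles. The problem may be hard even with complete data. Alternatively, the blocker may make two distributions with different answers look alike. The parity of $n$ attributes illustrates the second: if each attribute is hidden with probability $1/2$, uniformly random even strings and uniformly random odd strings differ only on a $2^{-n}$ fraction of the examples.

One might expect a third obstacle. A learner must tell whole families of distributions apart, and a mixture over exponentially many candidates can be undetectable even though each candidate is easy to detect. Our main result is that, when the model is convex, blocking cannot create such an obstacle. Write $k(\epsilon)$ and $m(\epsilon)$ for the numbers of complete and incomplete examples needed for accuracy $\epsilon$. Write $h(2\epsilon)$ for the number of incomplete examples needed to separate the hardest pair whose targets differ by more than $2\epsilon$. Then

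$$\max\{k(\epsilon),\,c\,h(2\epsilon)\}\le m(\epsilon),\qquad m(4\epsilon)\le C\,\kappa^2\,k(\epsilon)^2\,h(2\epsilon),$$

where $c,C$ are absolute constants and $\kappa\le n$ for $n$-bit examples. This holds separately for each target, with no assumption of linearity or smoothness. The model may be the set of all distributions.

Section 2 defines models and targets, and Section 3 introduces blockers and establishes the two obstacles. Section 4 proves the upper bound and its optimality, and then turns to blockers that the learner does not know. When masks are independent of the data, an estimate that needs $k$ complete cases on a pattern can be made for most patterns from $O(\kappa k^2)$ incomplete examples. Under arbitrary blocking with a budget, $O(n^2k^3)$ examples bring the worst-case error for a real target close to the limit set by infinite data.

We close the introduction by relating these results to earlier work.

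*Two-point bounds.* The lower bound by pairs is Le Cam's [LeC73]. For *linear* functionals over convex models, it is tight by work of Donoho and Liu [DL91], Juditsky and Nemirovski [JN09], and Polyanskiy and Wu [PW19]. The last of these allows any observation channel, and is the closest predecessor of our theorem. For nonlinear functionals the two-point bound can be exponentially loose. We show that the complete-data sample size controls this looseness.

*Interactive estimation.* Our measure of pairwise difficulty for active learners goes back to Chernoff [Che59], and is a form of the decision-estimation coefficient [FKQR21, FGH23]. General upper bounds in that theory pay for the logarithm of the size of the model, which is exponential in $n$ for the set of all distributions on $n$ bits. That cost has been reduced under convexity conditions on the target [CFH+24, Remark D.5] and through information sets [CR25]. For statistical queries, Feldman [Fel17] pays only a radius like our $\kappa$. We allow every target and every channel, and pay $\kappa^2k^2$.

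*Missing attributes.* Sharp bounds are known for particular problems, including population recovery [PSW17], pattern-by-pattern linear regression [ABDS22], and large-margin halfspaces [KWM27]. The exponential lower bound for the last problem comes from a pair of nearly indistinguishable distributions.

*Techniques.* We use the fact that conditioning on a few samples makes further samples nearly independent [Mon08, RT12, BH13]. Blanc and Valiant [BV24] use related ideas to compare adaptive and oblivious adversaries. We also use the information accounting of Russo and Van Roy [RV16]. Our addition is to condition on complete examples that the learner never sees, and to show that doing so barely changes the law of the examples it does see.

## 2 Models and Targets

Let $X$ be a finite set of objects, such as $\{0,1\}^n$. A class label, if present, counts as one of the attributes. A *model* $\mathcal P$ is a set of distributions on $X$. It is *convex* if it contains all finite mixtures of its members. The set of all distributions is convex, as is any model defined by linear constraints, such as known marginals or bounded densities.

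A *target* is any map $\theta$ from $\mathcal P$ to a space with a pseudometric $\rho$. We abbreviate $\rho(\theta(P),\theta(Q))$ to $\rho(P,Q)$.

A learner has *accuracy* $\epsilon$ if, for every $P\in\mathcal P$, its output is within $\epsilon$ of $\theta(P)$ with probability at least $2/3$. To avoid questions of measurability, a randomized learner is a mixture of finitely many deterministic ones.

**Definition 1.** $k(\epsilon)$ is the least positive number of independent complete examples with which some learner has accuracy $\epsilon$. The *radius* of the model is
$$\kappa=\max\Big\{1,\ \inf_Q\sup_{P\in\mathcal P}\mathrm{KL}(P\|Q)\Big\}.$$

Logarithms are natural unless a base is shown. Taking $Q$ uniform gives $\kappa\le n$ when $X=\{0,1\}^n$. If $P\in\mathcal P$ is random and $X_1,\dots,X_s$ are drawn independently from $P$, then
$$I(P;X_{\le s})\le s\kappa,\tag{1}$$
because $I(P;X_{\le s})\le \mathbb E\,\mathrm{KL}(P^s\|Q^s)$ for every $Q$.

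We write $\mathrm{TV}$ for total variation distance and $H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$ for squared Hellinger distance. We use the following standard facts. $H$ is a metric, it cannot increase under processing, and
$$\mathrm{TV}^2\le 2H^2\le \mathrm{KL},\qquad \mathrm{TV}^2\le \tfrac12\mathrm{KL},\qquad H^2(p^k,q^k)\le kH^2(p,q).$$
Moreover, for every event $E$,
$$p(E)\le 2q(E)+4H^2(p,q).\tag{2}$$

Suppose a learner of accuracy $\epsilon$ is run on $r$ independent batches. By Hoeffding's inequality,
$$\Pr[\text{more than half of the answers are within }\epsilon\text{ of }\theta(P)]\ge 1-e^{-r/18}.\tag{3}$$

Our learners will be designed against a prior, which is then removed by the following lemma.

**Lemma 1.** *Consider finitely many deterministic learners and any set of instances. Suppose that for every finitely supported prior on instances, some mixture of these learners fails with average probability at most $\delta$. Then a single mixture fails with probability at most $\delta$ on every instance.*

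*Proof.* For each finite set of instances, the minimax theorem shows that the set of mixtures that work on all of them is nonempty. These sets are closed subsets of a compact simplex and have the finite intersection property. ∎

## 3 Model: Random Blocked Examples

### 3.1 Blockers

A *blocker* $\beta$ is a stochastic map from $X$ to a finite set of *descriptions*. We write $\beta P$ for the law of the description of an object drawn from $P$.

The principal example draws a *mask* $S\subseteq[n]$ and shows $(S,x_S)$. Such a blocker is *value-independent* if $S$ is independent of $x$. It is *independent* if, in addition, each attribute is hidden independently at its own rate. Our main theorem also covers blockers that add noise, or that choose attributes to test according to the values already seen.

The learner knows a finite nonempty set $\mathcal B$ of blockers. Before each example it selects some $\beta\in\mathcal B$, possibly using the earlier observations, and it then sees the description of a fresh object. When $|\mathcal B|=1$ the learner is *passive*. Let $m(\epsilon)$ be the least positive number of such examples with which accuracy $\epsilon$ is possible.

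A *design* is a distribution $\mu$ on $\mathcal B$. Put
$$H^2_\mu(A,B)=\mathbb E_{\beta\sim\mu}H^2(\beta A,\beta B).$$

**Definition 2 (Pair number).** $h(\epsilon)$ is the infimum of the numbers $w\ge1$ with the following property: every $A\in\mathcal P$ has a design $\mu_A$ such that $H^2_{\mu_A}(A,B)\ge 1/w$ for all $B\in\mathcal P$ with $\rho(A,B)>\epsilon$.

For a passive learner this is simply
$$h(\epsilon)=\sup\{1/H^2(\beta A,\beta B):\ A,B\in\mathcal P,\ \rho(A,B)>\epsilon\},$$
with value $1$ if there is no such pair. Up to constants, it is the number of examples needed to distinguish the hardest pair *when the two candidates are known in advance*.

### 3.2 Two obstacles

The following lower bounds are standard in substance. We include a proof that covers active learners.

**Lemma 2.** *For every model, $k(\epsilon)\le m(\epsilon)$ and $h(2\epsilon)\le 10^5\,m(\epsilon)$.*

*Proof.* A learner with complete examples can apply the blockers itself. This gives the first inequality.

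For the second, take a learner with accuracy $\epsilon$ and $m$ examples, and fix $A$. Let $\mu$ be the law, under $A$, of the blocker used in a uniformly random round. Suppose that $\rho(A,B)>2\epsilon$ and $\sigma:=mH^2_\mu(A,B)<10^{-5}$.

Let $\beta_t$ and $Y_t$ be the blocker and description in round $t$, and put
$$u_t=\sqrt{\beta_tB(Y_t)/\beta_tA(Y_t)}-1,\qquad g_t=H^2(\beta_tA,\beta_tB).$$
Under $A$, given the past and $\beta_t$, the variable $u_t$ has mean $-g_t$ and second moment at most $2g_t$. Also $\mathbb E\sum_t g_t=\sigma$. Since the $u_t+g_t$ are martingale differences,
$$\mathbb E\Big[\big|\textstyle\sum_t u_t\big|+\sum_t u_t^2\Big]\le\sqrt{2\sigma}+3\sigma<0.005.$$

With probability at least $0.9$ the bracketed quantity is therefore at most $0.05$. In that case every $|u_t|\le 1/2$, so $\ln(1+u_t)\ge u_t-u_t^2$. The likelihood ratio $\prod_t(1+u_t)^2$ of the transcript is then at least $e^{-0.1}>0.9$.

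It follows that under $B$ the output is within $\epsilon$ of $\theta(A)$ with probability at least $0.9\,(2/3-0.1)>1/3$. This contradicts accuracy $\epsilon$ at $B$. ∎

Neither obstacle implies the other. Parity under independent blocking at rate $1/2$ has constant $k$ and exponential $h$. The distance to the uniform distribution on $N$ points, with nothing hidden, has constant $h$ at constant accuracy, but needs $\Omega(\sqrt N)$ examples.

Without convexity there is indeed a third obstacle. Let $X=\{0,1\}\times[N]$, let the blocker hide the first coordinate, and let the target be that coordinate. The model contains the uniform distribution on $\{0\}\times[N]$, and the uniform distribution on $\{1\}\times U$ for each $U$ of size $N/2$. Here $k$, $h$ and $\kappa$ are all constant. Yet for a random $U$ the learner has essentially no evidence until a value repeats, so it needs $\Omega(\sqrt N)$ examples.

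## 4 Learning Accurate Estimates

### 4.1 Learning under Known Blocking

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex model on a finite domain, every target, every finite set of known blockers, and all $\epsilon,\eta>0$,*
$$m(\epsilon+2\eta)\le C\,\kappa^2\,k(\eta)^2\,h(\epsilon).$$
*If the learner is passive and the target is real-valued, with the usual distance, the same bound holds for $m(\epsilon/2+2\eta)$.*

Lemma 2 says that accuracy $\epsilon/2$ requires $\Omega(h(\epsilon))$ examples. So in the passive real-valued case the accuracy is matched up to the additive term $2\eta$.

Call a sequence of problems on $\{0,1\}^n$ *feasibly learnable* if $\mathrm{poly}(n,1/\epsilon)$ examples give accuracy $\epsilon$. Lemma 2 and Theorem 1 yield a characterization.

**Corollary 1.** *Over convex models with known blockers, a target is feasibly learnable from incomplete examples if and only if it is feasibly learnable from complete examples and $h(\epsilon)\le \mathrm{poly}(n,1/\epsilon)$.*

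#### 4.1.1 Estimating by Posterior Means

The obvious plan is to find a distribution whose descriptions are distributed like those of $P$. That can take exponentially many examples. We will instead find a distribution that is close to $P$ in two steps: the first step preserves the target, and the second preserves the law of the descriptions.

**Theorem 2 (Two-step approximation).** *Let $\mathcal P$ be convex, let $k=k(\eta)<\infty$ and $w\ge1$, and assign a design $\mu_A$ to each $A\in\mathcal P$. There is a learner that uses $O(\kappa^2k^2w)$ incomplete examples and outputs $\hat A\in\mathcal P$ with the following guarantee. For every $P\in\mathcal P$, with probability at least $3/4$, there exists $B\in\mathcal P$ such that*
$$\rho(P,B)\le2\eta\qquad\text{and}\qquad H^2_{\mu_{\hat A}}(\hat A,B)<1/w.$$

The learner does not find $B$, and $B$ may be far from $P$ in total variation.

Set
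$$r=101,\qquad \ell=rk,\qquad K=\lceil100\kappa\ell^2\rceil,\qquad m=\lceil10w\kappa K\rceil.$$
Choose a finite set $\mathcal N\subseteq\mathcal P$ such that each member of $\mathcal P$ is within squared Hellinger distance $1/(100w)$ of a member of $\mathcal N$. Such a set exists because $X$ is finite, and its size will play no role.

There are finitely many deterministic $m$-round learners with outputs in $\mathcal N$. By Lemma 1, it suffices to succeed when $P$ is drawn from a known, finitely supported prior. Let $F_t$ denote the blockers and descriptions of the first $t$ rounds.

> **PMI** (Posterior Mean (Incomplete)). For $t=0,\dots,m-1$, compute $A_t=\mathbb E[P\mid F_t]$ and round it to a nearest $\hat A_t\in\mathcal N$. Draw the next blocker from $\mu_{\hat A_t}$. At the end, output $\hat A_t$ for a uniformly random $t$.

For the analysis only, draw complete examples $X_1,X_2,\dots$ from $P$, independently of each other and of the run, given $P$. Define
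$$B_{t,s}=\mathbb E[P\mid F_t,X_{\le s}].$$
By convexity, both $A_t$ and $B_{t,s}$ belong to $\mathcal P$. Let $t\in\{0,\dots,m-1\}$ and $s\in\{0,\dots,K-1\}$ be uniform and independent of everything else. We will take $B=B_{t,s}$.

The first lemma says that the unseen examples are enough to fix the target.

**Lemma 3.** $\Pr[\rho(P,B_{t,s})>2\eta]\le0.06$.

*Proof.* Fix $t$, and let $e_s=\mathrm{Ent}(X_{s+1}\mid F_t,X_{\le s})$, where $\mathrm{Ent}$ is Shannon entropy. The $X_i$ are exchangeable given $F_t$, so $e_s$ is nonincreasing in $s$. It lies between $\mathrm{Ent}(X_1\mid P)$ and $\mathrm{Ent}(X_1)$, which differ by at most $\kappa$ by (1). Telescoping gives, for every $j\ge0$,
$$\sum_{s=0}^{K-1}(e_s-e_{s+j})\le j\kappa.$$

Let $W=(F_t,X_{\le s})$ and $Z=(X_{s+1},\dots,X_{s+\ell})$. Given $W$, each coordinate of $Z$ has law $B_{t,s}$. For fixed $s$, the chain rule therefore gives
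$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid W)\,\big\|\,B_{t,s}^{\ell}\big)=\sum_{j=0}^{\ell-1}(e_s-e_{s+j}).$$
The average of this over $s$ is at most $\kappa\ell^2/(2K)\le1/200$. By Pinsker's and Jensen's inequalities, the expected total variation distance between the two laws is at most $0.05$.

Run the complete-example learner of accuracy $\eta$ on the $r$ batches that make up $Z$. We apply (3) twice.

- Given $P$ and $W$, the law of $Z$ is $P^\ell$. So a majority of the answers are within $\eta$ of $\theta(P)$, except with probability $e^{-r/18}$.
- If $Z$ had law $B_{t,s}^\ell$ given $W$, a majority would be within $\eta$ of $\theta(B_{t,s})$, except with probability $e^{-r/18}$. This uses $B_{t,s}\in\mathcal P$. The event depends only on $t,s,W,Z$ and the learner's coins, so under the true law it fails with probability at most $e^{-r/18}+0.05$.

Two majorities share an answer, and then $\rho(P,B_{t,s})\le2\eta$. The total failure probability is at most $0.05+2e^{-101/18}<0.06$. ∎

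The second lemma says that the unseen examples scarcely affect the prediction of the next description. They hold a bounded amount of information, and a long run cannot gain much of it in a typical round.

**Lemma 4.** $\mathbb E\,H^2_{\mu_{\hat A_t}}(A_t,B_{t,s})\le \kappa K/(2m)$.

*Proof.* Fix $s$. Given $F_t$, the next blocker $\beta_{t+1}$ has law $\mu_{\hat A_t}$ and is independent of $(P,X_{\le s})$. Given $F_t$ and $\beta_{t+1}$, the next description has law $\beta_{t+1}A_t$. If we also condition on $X_{\le s}$, it has law $\beta_{t+1}B_{t,s}$. Hence
$$I(X_{\le s};F_m)=\sum_{t=0}^{m-1}\mathbb E\,\mathrm{KL}(\beta_{t+1}B_{t,s}\,\|\,\beta_{t+1}A_t)\ge2\sum_{t=0}^{m-1}\mathbb E\,H^2_{\mu_{\hat A_t}}(A_t,B_{t,s}).$$
Since $X_{\le s}$ and $F_m$ are independent given $P$, the left side is at most $I(X_{\le s};P)\le\kappa K$. ∎

*Proof of Theorem 2.* By the triangle inequality, data processing and Lemma 4,
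$$\mathbb E\,H^2_{\mu_{\hat A_t}}(\hat A_t,B_{t,s})\le\frac{2}{100w}+\frac{\kappa K}{m}\le\frac{0.12}{w}.$$
By Markov's inequality and Lemma 3, $B=B_{t,s}$ has both required properties with probability at least $0.82$. The existence of such a $B$ is an event determined by $P$ and the output, so Lemma 1 removes the prior. ∎

*Proof of Theorem 1.* We may assume that the right side is finite. Apply Theorem 2 with $w=2h(\epsilon)$ and the designs of Definition 2, and output $\theta(\hat A)$. The inequality $H^2_{\mu_{\hat A}}(\hat A,B)<1/w$ forces $\rho(\hat A,B)\le\epsilon$. Thus $\rho(\hat A,P)\le\epsilon+2\eta$ with probability at least $3/4$.

In the passive real-valued case take $w=4h(\epsilon)$. Any two members of
$$\{B\in\mathcal P:\ H^2(\beta\hat A,\beta B)<1/w\}$$
have description laws at squared distance less than $1/h(\epsilon)$. Their targets therefore differ by at most $\epsilon$. Output the midpoint of the infimum and supremum of these targets. ∎

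#### 4.1.2 Scaling Up

The proof pays $\kappa$ twice, once in each lemma. This is not an artifact of the method, even if a much larger constant loss of accuracy is allowed.

**Theorem 3.** *For every $L\ge1$ there is a constant $C_L$ with the following property. For all sufficiently large integers $D$, all integers $1\le G\le2^{D/4}$, and all $0<\lambda\le1$, there are a convex model, a real target and a single blocker with*
$$\kappa\le3D,\qquad k(1)\le C_L\sqrt G,\qquad h(1)\le C_L/\lambda,\qquad m(L)>\frac{GD^2}{20\lambda}.$$
*The blocker can be either (a) value-independent, on $O(D)$ boolean attributes, or (b) independent, on $2^{O(D)}$ boolean attributes.*

Thus $m(L)=\Omega_L(\kappa^2k(1)^2h(1))$. Letting $D$, $G$ and $1/\lambda$ grow shows that none of the three exponents in Theorem 1 can be lowered.

The construction hides an independent set in a random graph. A pair of complete examples can check one potential edge, whereas the blocker reveals only random parities. Dividing the domain into $G$ groups makes useful pairs rare, as in birthday repetition [AIM14].

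Put $d=4D$ and $V=[D]\times\mathbb F_2^d$.

**Lemma 5.** *For large $D$ there is a simple graph on $V$ such that:*

1. *If a distribution on $V$ gives each vertex mass at most $1/(256D)$, then two independent draws from it are adjacent with probability at least $1/40$.*
2. *For all $j\le D$ and $v_1,\dots,v_{j-1}$, there are at least $2^{3D}$ vectors $v$ such that $(j,v)$ is adjacent to none of $(1,v_1),\dots,(j-1,v_{j-1})$.*

*Proof.* Include each edge independently with probability $1/2$.

The count in (2) is binomial with mean at least $2^{3D+1}$. It falls below $2^{3D}$ with probability at most $\exp(-2^{3D-2})$. A union bound over at most $D\,2^{4D^2}$ choices shows that (2) holds with high probability.

Let $q=64D$. By Hoeffding's inequality, the probability that some $q$ vertices span fewer than $\frac14\binom q2$ edges is at most $|V|^qe^{-q(q-1)/16}$. This tends to zero, since $\ln|V|\le3.5D$. Fix a graph that has no such set and satisfies (2).

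Draw $2q$ vertices from a distribution as in (1). The expected number of equal pairs is at most $\binom{2q}2/(4q)\le q/2$. With probability at least $1/2$ there are therefore at least $q$ distinct vertices. Counting adjacent pairs of draws shows that the probability in (1) is at least
$$\frac18\binom q2\Big/\binom{2q}2\ge\frac1{40}.\qquad∎$$

*Proof of Theorem 3.*

**The model.** An object is a triple $(g,j,v)$. The *cell* $(g,j)$ is uniform on $[G]\times[D]$, and given the cell, $v\in\mathbb F_2^d$ has an arbitrary law $P_{gj}$. This model is convex, and $\kappa\le d\ln2\le3D$.

Let $P_g$ be the law of $(j,v)$ given $g$, and let $\gamma_g(P)$ be the probability that two independent draws from $P_g$ are adjacent. Let $\gamma(P)$ be the average of $\gamma_g(P)$ over $g$. Define $\zeta\in(0,1)$ by $\log_2\ln(256/\zeta)=2L+5$, and put
$$\bar\gamma(P)=\max\{\gamma(P),\zeta\},\qquad\theta(P)=\log_2\ln\big(256/\bar\gamma(P)\big).$$

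**The blocker.** It always shows the cell. It also draws $N$ independent uniform vectors $a\in\mathbb F_2^d$, and shows each together with the parity $\langle a,v\rangle$. In version (a), $N$ is Bernoulli$(\lambda)$. In version (b), $N$ is Poisson$(\lambda)$ and repetitions are not recorded. In both versions,
$$\Pr[N\ge1]\ge\lambda/2,\qquad \mathbb E\,2^N\le1+2\lambda.$$

Both versions can be realized by hiding attributes. The binary digits of the cell are attributes that are never hidden.

For (a), store the pairs $(z_i,\ z_i+v_i)$ for $i\le d$, where $z$ is a fresh uniform vector of even parity. With probability $\lambda$, show one uniformly chosen member of each pair, and otherwise hide all the pairs. If $a$ records the choices, the shown bits $z_i+a_iv_i$ are uniform subject to having sum $\langle a,v\rangle$. They thus convey exactly that parity.

For (b), store all $2^d$ parities, and show each independently with probability $1-\exp(-\lambda2^{-d})$. Neither encoding affects convexity or $\kappa$.

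**The bound on $k(1)$.** Among $\lceil2\sqrt G\rceil+1$ complete examples, two share a group with probability at least $1/2$. The first such pair has a uniformly distributed group, and its vertices are adjacent with probability $\gamma(P)$. The target is a Lipschitz function of $\gamma$, with a constant depending only on $L$. So $O_L(1)$ such batches suffice.

**The bound on $h(1)$.** Suppose that $H^2(\beta P,\beta Q)\le\xi$. From each description that shows a parity, retain one shown parity at random. Its vector $a$ is uniform. Data processing, the inequality $H^2\ge\mathrm{TV}^2/2$, and Parseval's identity give
$$\xi\ge\frac\lambda2\,\mathbb E_{g,j,a}\,\frac18\Big(\sum_v(-1)^{\langle a,v\rangle}\big(P_{gj}(v)-Q_{gj}(v)\big)\Big)^2=\frac\lambda{16}\,\mathbb E_{g,j}\|P_{gj}-Q_{gj}\|_2^2.$$

Fix $\tau>0$, and call $(j,v)$ *light* in group $g$ if $P_{gj}(v)\le\tau$. Let $\alpha_g$ be the mass of the light vertices under $P_g$. If $\alpha_g\ge256\tau$, then Lemma 5(1) applies to $P_g$ conditioned on them, and gives $\gamma_g(P)\ge\alpha_g^2/40$. In either case,
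$$\alpha_g\le7\sqrt{\gamma_g(P)}+256\tau.$$

Each cell has at most $1/\tau$ vertices that are not light. By Cauchy–Schwarz and Jensen's inequality,
$$\mathrm{TV}(P,Q)=\mathbb E_{g,j}\sum_v\big(P_{gj}(v)-Q_{gj}(v)\big)_+\le7\sqrt{\gamma(P)}+256\tau+4\sqrt{\xi/(\lambda\tau)}.$$

Take $\tau=\zeta/1024$ and $\xi=\lambda\tau\zeta^2/256$. Then
$$\gamma(Q)\le\gamma(P)+2\,\mathrm{TV}(P,Q)\le15\sqrt{\gamma(P)}+\zeta.$$
Hence $\bar\gamma(Q)/256\le\sqrt{\bar\gamma(P)/256}$, which says that $\theta(Q)\ge\theta(P)-1$. By symmetry $|\theta(P)-\theta(Q)|\le1$. Therefore $h(1)\le1/\xi=O_L(1/\lambda)$.

**The bound on $m(L)$.** In the *uniform* instance, every $P_{gj}$ is uniform. Lemma 5(1) gives $\gamma\ge1/40$, so $\theta<4$.

In a *planted* instance, $P_{gj}$ is a point mass at $v_{gj}$. Independently in each group, choose $v_{g1},v_{g2},\dots$ in turn, each uniformly among the vectors that create no edge with the earlier ones. Then $\gamma=0$ and $\theta=2L+5$. A learner of accuracy $L$ would thus distinguish the uniform instance from a random planted one with advantage at least $1/3$.

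Let $m\le GD^2/(20\lambda)$. We may give the learner the full lists of vectors $a$, including repetitions. The number $N_{gj}$ of parities asked in a cell has the same law in both cases, and
$$\Pr[N_{gj}>D]\le2^{-D}\Big(1+\frac{2\lambda}{GD}\Big)^m\le2^{-D}e^{D/10}\le2^{-D/2}.$$
Condition on the cells and list lengths of all the examples, and suppose that every $N_{gj}\le D$. We compare both cases with an ideal experiment in which all answers are independent fair bits.

In the uniform case, the answers in a cell are ideal if its vectors $a$ are linearly independent. This fails with probability at most $2^{-3D}$.

For the planted case we use the leftover hash lemma [ILL89]. It states that if $v$ takes each value with probability at most $2^{-b}$, and $M$ is an independent uniform binary matrix with $N$ rows, then $(M,Mv)$ is within total variation $\frac12 2^{(N-b)/2}$ of uniform. By Lemma 5(2), it applies to $v_{gj}$ with $b=3D$, conditionally on the earlier vectors in the group. Replace the answers by ideal ones in the order $j=D,\dots,1$. Each cell costs at most $2^{-D}/2$.

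The two transcripts are therefore at total variation distance at most
$$GD\,(2^{-D/2}+2^{-D})\le2D\,2^{-D/4}<1/3$$
for large $D$. ∎

### 4.2 Learning under Value-Independent Blocking

Many questions concern only the attributes that were observed. For a patient with test set $S$, we may want the best classifier based on $x_S$, or a measure of dependence among those tests. A *complete case* for $S$ is an example showing all of $S$. When attributes are hidden independently at rate $1/2$, a training example is a complete case for a fresh mask with probability $(3/4)^n$. A sample of polynomial size typically contains none.

For such questions we need neither convexity, nor a bound on the pair number, nor knowledge of the mask distribution. The next theorem resembles Aaronson's result that most measurement probabilities of a quantum state can be predicted from few observations [Aar07]. Here the statistic may depend jointly on $k$ examples that share a mask.

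**Theorem 4.** *Let $\mathcal P$ be any model on $\{0,1\}^n$, and let masks be drawn independently of the objects from an unknown distribution $\nu$. For each $S$, let $\theta_S$ be a target that can be estimated with accuracy $\epsilon$ from $k$ independent copies of $x_S$. For $0<\delta\le1/2$, there is a learner that uses*
$$O\big(\kappa k^2\,\delta^{-1}\ln^2(1/\delta)\big)$$
*incomplete examples and, given a fresh mask $S\sim\nu$, outputs a value within $4\epsilon$ of $\theta_S(P)$. It succeeds with probability at least $1-\delta$ over the examples, the mask and its own coins.*

*Proof.* Put $r=\lceil18\ln(18/\delta)\rceil$, $\ell=rk$ and $m=\lceil24\kappa\ell^2/\delta\rceil$. Fix a finitely supported prior on pairs $(P,\nu)$. Let $Y_1,\dots,Y_m$ be the examples, let $t$ be uniform on $\{0,\dots,m-1\}$, and let $W=(t,Y_{\le t},S)$. Let $R$ be the posterior mean, given $W$, of the marginal of $P$ on $S$.

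The learner draws $\ell$ *synthetic* cases independently from $R$, and runs the given estimator for $\theta_S$ on their $r$ batches. It outputs a point $c'$ within $\epsilon$ of a majority of the answers, chosen by a fixed rule, or a fixed default if there is none. Its possible outputs form a finite set that does not depend on the prior. By Lemma 1, it suffices to bound its average failure probability.

Draw auxiliary objects $X_1,\dots,X_{2\ell}$ from $P$, and call $Z_j=(X_j)_S$ the *real* cases. Given $(P,\nu)$, the pair $(S,Z_j)$ is distributed as a fresh incomplete example, independent of $Y_{\le t}$ and $X_{<j}$. Therefore
$$I(Z_j;Z_{<j}\mid W)\le I(S,Z_j;X_{<j}\mid t,Y_{\le t})=\frac1m I(Y_{\le m};X_{<j})\le\frac{(j-1)\kappa}m.$$
Given $W$, each $Z_j$ has law $R$. Summing over $j$ bounds the expected KL divergence of $\mathrm{Law}(Z_{\le2\ell}\mid W)$ from $R^{2\ell}$ by $2\kappa\ell^2/m$. The expected squared Hellinger distance is thus at most $\tau:=\kappa\ell^2/m\le\delta/24$.

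Consider two samples of $\ell$ cases each, and run the estimator on all their batches. Let $E$ be the event that no point $c$ is within $\epsilon$ of a majority of the answers from *each* sample. Put $b=2e^{-r/18}\le\delta/9$.

- If both samples are real, then $\Pr[E]\le b$ by (3), using $c=\theta_S(P)$.
- If both are synthetic, then $\Pr[E]\le2b+4\tau$ by (2).
- If the first is real and the second is synthetic, the squared Hellinger distance from the preceding experiment is at most $\tau$. So $\Pr[E]\le4b+12\tau$, again by (2).

In the last experiment, a majority of the real answers are within $\epsilon$ of $\theta_S(P)$, except with probability $b/2$. Suppose this holds and $E$ does not occur. Intersecting majorities shows that $c$ is within $2\epsilon$ of both $\theta_S(P)$ and $c'$. The failure probability is at most $4.5b+12\tau\le\delta$. ∎

Classification is one instance. Suppose the label is always shown, and let $\theta_S$ list the error rates of a class of rules on $x_S$, under the supremum norm. If each class has VC dimension at most $d$, then $k=O(d/\epsilon^2)$. Choosing the best estimated rule separately for each pattern gives expected excess error at most $8\epsilon+\delta$.

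The dependence on $\kappa$ and $k$ in Theorem 4 is again optimal.

**Lemma 6.** *Let $\epsilon=1/20$ and $\delta=1/4$. For large $d$ and $1\le G\le2^{d/8}$, there is an instance of Theorem 4 with $O(d)$ attributes, $\kappa\le d$ and $k=O(\sqrt G)$ for which $Gd/20$ examples do not suffice.*

*Proof.* Let objects be pairs $(g,v)$, with $g$ uniform on $[G]$ and $v\in\mathbb F_2^d$ of arbitrary conditional law. Use encoding (a) of Theorem 3 with $\lambda=1$, so that a mask specifies one vector $a$. Let $\theta_S$ be the probability that two independent objects from a common uniformly random group disagree on $\langle a,v\rangle$. The birthday argument gives $k=O(\sqrt G)$.

If $v$ is uniform in every group, then $\theta_S=1/2$ for all $a\ne0$. If each group is a point mass at an independent uniform vector, then $\theta_S=0$.

With at most $Gd/20$ examples, a group is asked more than $d/2$ parities with probability at most $2^{-d/2}e^{d/20}\le2^{-d/4}$. Otherwise its vectors $a$ are linearly dependent with probability at most $2^{-d/2}$. Outside these events, the answers are independent fair bits in both cases. The transcripts are therefore at distance $o(1)$, whereas a successful learner would distinguish them with advantage $1/2-o(1)$. ∎

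### 4.3 Learning under Arbitrary Blocking

Finally, let the mask depend on the object in an unknown way, including on the values that it hides. We constrain only the amount of blocking.

A *budget* is a family of inequalities $\mathbb E\,c_i(Y)\le b_i$ on the description $Y$. Each $b_i$ is nonnegative, and each cost $c_i$ is nonnegative and vanishes on complete descriptions. For example, a budget can bound the fraction of incomplete records, the missing rate of each attribute, or the number of attributes missing from any one record. Call a joint law of object and mask *admissible* if it meets the budget.

Let $\theta$ be a real target defined on all distributions on $\{0,1\}^n$. Let $\omega$ be the supremum of the difference in target between two admissible laws that have *identical* description laws. This is the largest width of an identified set, in the sense of partial identification [Man89]. No number of examples gives accuracy better than $\omega/2$.

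**Theorem 5.** *For every budget, every real target on all distributions on $\{0,1\}^n$, and every $\eta>0$, a sample of $O(n^2k(\eta)^3)$ incomplete examples suffices for accuracy $\omega/2+4\eta$, uniformly over admissible laws.*

*Proof.* Regard $(x,S)$ as the object. The admissible laws form a convex model of radius at most $2n$, and $(x,S)\mapsto(S,x_S)$ is a known blocker. The target can still be estimated from $k=k(\eta)$ complete examples. By the real-valued part of Theorem 1, it suffices to prove that $h(\omega+4\eta)\le27k$.

Let $J,J'$ be admissible, with description laws $O,O'$, and suppose that $\xi=H^2(O,O')<1/(27k)$. Define $\tilde J$ by multiplying the mass of each $(x,S)$ in the support of $J$ by $\sqrt{O'(y)/O(y)}$, where $y=(S,x_S)$, and then adding mass $\xi$ at one fixed, fully observed object. Define $\tilde J'$ symmetrically, using the same fixed object.

Both new laws have description law $\sqrt{OO'}$ plus mass $\xi$ at one complete description. Both are admissible, because $\sqrt{OO'}\le(O+O')/2$ and the added mass has no cost. Their targets therefore differ by at most $\omega$.

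The number $(OO')^{1/4}$ lies between $\sqrt O$ and $\sqrt{O'}$ at every description. Hence
$$2-\xi-2\sum_yO^{3/4}O'^{1/4}=\sum_y\big(\sqrt O-(OO')^{1/4}\big)^2\le2\xi,$$
and so
$$H^2(J,\tilde J)\le1-\sum_yO^{3/4}O'^{1/4}\le\tfrac32\xi.$$

Samples of $k$ complete examples from $J$ and $\tilde J$ are thus at total variation distance at most $\sqrt{3k\xi}<1/3$. A learner of accuracy $\eta$ succeeds on both, so their targets differ by at most $2\eta$. The same holds for $J'$ and $\tilde J'$. Altogether, the targets of $J$ and $J'$ differ by at most $\omega+4\eta$. ∎

This contrasts with independent blocking. There, parity is identified exactly, but takes exponentially many examples to estimate. Under a budget, the worst-case error with unlimited data may be large, but it is approached with polynomially many examples whenever the complete-data problem is feasible.

## 5 Conclusions

Several questions remain. Our learners depend on least favorable priors, and we make no claim that they can be run efficiently. It would be useful to find natural classes of targets for which the two-step approximation can be computed in polynomial time.

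The lower bound in Theorem 3 uses a model with a fixed marginal, and its independent blocker uses exponentially many attributes in $\kappa$. We do not know whether the factor $\kappa^2$ is needed for the model of all distributions, or for independent blocking with $O(\kappa)$ attributes. Nor do we know the optimal exponents in Theorem 5.

**Contributions:** For convex models on finite domains with known blockers, we characterized the number of incomplete examples needed to estimate any metric-valued target, up to polynomial factors and a constant loss of accuracy. It is determined by the complete-data sample size and the difficulty of separating pairs. The resulting bound $\kappa^2k^2h$ has optimal exponents. For unknown value-independent blocking, we showed that estimates based on $k$ complete cases can be made for most patterns from $O(\kappa k^2)$ incomplete examples, which is also optimal. For arbitrary blocking under a budget, we showed that real targets that are feasible with complete data can be estimated nearly to their worst-case identification limit with polynomially many examples.
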